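# Exact asymptotic minimax risk for density derivatives of stationary ergodic processes over $L_2$-Besov balls

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of a partial derivative $\partial^\beta f$ of the marginal density of a stationary ergodic process in $\mathbb R^d$ that has conditional densities given its past. No mixing is assumed. We only suppose that, at the sample size $n$, the average of the conditional densities is within $\rho$ of $f$ in root mean square. Over balls of the Besov spaces $\mathbf B_{s,2,q}$, with $s>|\beta|$ and $2\le q\le\infty$, we determine the minimax integrated mean square error up to a factor $1+o(1)$, as $n\to\infty$ and $\rho\to0$ at any relative speed. The constant for independent data is preserved if and only if $\rho=o(n^{-s/(2s+d)})$. For Sobolev balls the risk is explicit. For known Sobolev balls, when $\rho$ dominates this threshold, we also find the exact price that an estimator keeping the independent rate pays for not knowing $\rho$.

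**Keywords:** density derivatives; ergodicity; exact minimax constant; martingale differences; adaptation

**Mathematics Subject Classification:** 60G10, 62C20, 62G07, 62G20

## 1. Introduction

Partial derivatives of a density are needed to locate modes and ridges, to select bandwidths and to estimate score functions. Their wavelet estimators were studied in [1] for independent data and in [2] under weak dependence. Didi and Bouzebda [3] proposed to replace such dependence conditions by the convergence to $f$ of the averaged conditional densities of an ergodic process. Their main result, Theorem 3.1, asserts that the linear wavelet estimator then has integrated mean square error (IMSE) of order $n^{-2(s-|\beta|)/(2s+1)}$. No speed of convergence is assumed, and without one the assertion fails (Remark 3.1). We therefore ask how the best attainable IMSE depends on this speed.

Ergodicity alone does not permit consistent density estimation [4], but suitable conditional densities do [5]. The decomposition of the error into a martingale and an average of conditional densities is classical; see [6]. Rates are known under long memory [7] and under weak dependence [8]. Exact constants go back to Pinsker [9]. They were obtained for densities of independent data in [10, 11] and for derivatives in [12]. For discretely observed diffusions, [13] recovers the independent constant. To our knowledge, no exact constant was known in the ergodic model of [3].

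We obtain this constant over $L_2$-Besov balls with $q\ge2$, for every vanishing size $\rho$ of the ergodic error. The minimax risk is asymptotically the value of a Pinsker-type problem in which the noise level at frequency $\omega$ is $n^{-1/2}+r(\omega)$, where $r$ is a least favourable function of $L_2$-norm $\rho$. Thus it is the standard deviations of the sampling error and the ergodic error that add, rather than their variances.

Related extremal problems occur in optimal recovery from data with random errors [14, 15]. Standard deviations also add under Wasserstein contamination of finite-dimensional models [16, 17], where the perturbation may be coupled to the noise at will. Here it must be predictable from the observed past, it must come from a stationary process with a prescribed marginal, and the order of the observations must not reveal it. Constructing such processes is the main part of the proof. We also use quadratic convexity as in [18], and the van Trees inequality as in [19].

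Section 2 introduces the classes and the estimators. Section 3 states the main results, Section 4 treats an unknown ergodic error, and Section 5 concludes. The proofs are in Appendix A.

**Notation.** The letter $C$ denotes constants that do not depend on $n$, and $a_n\sim b_n$ means $a_n/b_n\to1$. We write $g^\wedge(\omega)=\int e^{i\omega\cdot x}g(x)\,dx$ and $d\mu=(2\pi)^{-d}d\omega$. The norm of $L_2(\mu)$ is $\|\cdot\|_\mu$, and $\|V\|_{\mathbb P}=(\mathbb EV^2)^{1/2}$. For a fixed multi-index $\beta$ and a fixed $s>|\beta|$, put
$$b=|\beta|,\qquad t=b/s,\qquad w(\omega)=|\omega^\beta|,\qquad c_\beta=\max_{|\omega|=1}w(\omega).$$
We use the convention $0^0=1$.

## 2. Mathematical backgrounds

### 2.1. Besov spaces

Fix $2\le q\le\infty$, $L>0$ and an integer $M>s$. For $\tau\ge0$ let
$$D_\tau(y)=\big\||e^{i\omega\cdot y}-1|^M\tau\big\|_\mu,\qquad \mathcal N(\tau)=c_0\big\||y|^{-s}D_\tau(y)\big\|_{L_q(dy/|y|^d)}.$$
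If $\Delta_y^M$ denotes the $M$-th difference, then $D_{|f^\wedge|}(y)=\|\Delta_y^Mf\|_2$. Hence $|f|_{s,q}=\mathcal N(|f^\wedge|)$ is the usual seminorm of $\mathbf B_{s,2,q}$. We take $c_0=1$ if $q>2$. If $q=2$, we choose $c_0$ so that $|f|_{s,2}=\||\omega|^sf^\wedge\|_\mu$, the Sobolev seminorm. Let $\mathbf B(L)$ be the set of square integrable probability densities with $|f|_{s,q}\le L$.

### 2.2. Linear estimators

Let $\varphi_n(\omega)=n^{-1}\sum_{j\le n}e^{i\omega\cdot X_j}$. A *filter* is an even measurable function $\lambda:\mathbb R^d\to[0,1]$ with $\|w\lambda\|_\mu<\infty$. It defines an estimator $\widehat g_\lambda$ of $\partial^\beta f$ through
$$(\widehat g_\lambda)^\wedge(\omega)=(-i\omega)^\beta\lambda(\omega)\varphi_n(\omega).$$

### 2.3. An extremal problem

A *profile* is an even, nonnegative, continuous function with compact support. Put $H(x,y)=xy/\sqrt{x^2+y^2}$, with $H(0,0)=0$. For $\epsilon,\rho\ge0$ define
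$$\Psi(\epsilon,\rho)=\sup\Big\{\int w^2H(\tau,\epsilon+r)^2\,d\mu:\ \tau,r\text{ profiles},\ \mathcal N(\tau)\le L,\ \|r\|_\mu\le\rho\Big\}.\tag{2.1}$$

## 3. Assumptions and main results

Let $\mathcal F_i=\sigma(X_1,\dots,X_i)$, with $\mathcal F_0$ trivial. We consider the following conditions on the law $P$ of the process.

**(H.1)** The process is strictly stationary and ergodic, its marginal density $f$ belongs to $\mathbf B(L)$, and each $X_i$ has a conditional density $f^{\mathcal F_{i-1}}$ given $\mathcal F_{i-1}$.

**(H.2)** With $\bar f_n=n^{-1}\sum_{i\le n}f^{\mathcal F_{i-1}}$, the ergodic error satisfies
$$\mathcal E_n(P):=\big(\mathbb E\|\bar f_n-f\|_2^2\big)^{1/2}\le\rho.$$

Condition (C.1) of [3] requires $\bar f_n-f$ to vanish, and (H.2) records its size. Let $\mathcal P_n(\rho)$ be the class of laws satisfying (H.1) and (H.2), and set
$$R_n(\rho)=\inf_{\widehat g}\sup_{P\in\mathcal P_n(\rho)}\mathbb E\|\widehat g-\partial^\beta f\|_2^2 .$$
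The infimum is over all estimators based on $X_1,\dots,X_n$.

**Theorem 3.1.** *Let $d\ge1$, $s>b$ and $2\le q\le\infty$.*

*(i) For every $n\ge1$ and $\rho\ge0$ there is a filter $\lambda$ such that*
$$\sup_{P\in\mathcal P_n(\rho)}\mathbb E\|\widehat g_\lambda-\partial^\beta f\|_2^2\le\Psi(n^{-1/2},\rho).$$

*(ii) For every sequence $\rho_n\to0$,*
$$R_n(\rho_n)\sim\Psi(n^{-1/2},\rho_n).$$

For Sobolev balls, (2.1) can be solved. Put
$$F(\omega)=(w(\omega)-|\omega|^s)_+,\qquad F_*=\max F,\qquad I(z)=\int\frac{z^2F^2}{z^2-F^2}\,d\mu\quad(z>F_*).$$

**Theorem 3.2.** *Let $q=2$. Then*
$$\Psi(n^{-1/2},\rho)=\inf_{h>0,\ z>F_*}\Big\{L^2h^{2(s-b)}+\frac{z^2\rho^2}{h^{2b}}+\frac{I(z)}{nh^{d+2b}}\Big\}.\tag{3.1}$$
*In Theorem 3.1(i) one may take $\lambda_h=(1-h^{s-b}|\omega|^s/w)_+$, where $h$ is optimal in (3.1). Moreover,*
$$\Psi(0,\rho)=c_\beta^2\,t^t(1-t)^{1-t}L^{2t}\rho^{2(1-t)}.\tag{3.2}$$

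**Corollary 3.1.** *In the setting of Theorem 3.1, let $\rho_n\to0$ and put $\kappa_n=\rho_nn^{s/(2s+d)}$.*

*(a) If $\kappa_n\to\kappa<\infty$, then $n^{2(s-b)/(2s+d)}R_n(\rho_n)\to\Psi(1,\kappa)$.*

*(b) If $\kappa_n\to\infty$, then $R_n(\rho_n)\sim\Psi(0,\rho_n)=\Psi(0,1)\rho_n^{2(s-b)/s}$.*

*(c) $R_n(\rho_n)$ is equivalent to the minimax risk for independent samples from $\mathbf B(L)$ if and only if $\kappa_n\to0$.*

For $q=2$, $d=1$ and $\beta=0$, the number $\Psi(1,0)$ is Pinsker's constant.

**Remark 3.1.** A quantitative condition such as (H.2) cannot be avoided. Take a density $f_0\in C_c^\infty$ and a nonzero $g\in C_c^\infty$ with $|g|\le f_0$ and $\int g=0$. Let $\xi_i$ be the signs of a centered stationary Gaussian sequence with correlations $1/\log(e+|j|)$. This sequence exists by Pólya's criterion and is mixing in the ergodic-theoretic sense. Given $\xi$, draw the $X_i$ independently from $f_0+\xi_ig$.

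Then $f=f_0$ and $\bar f_n=f_0+a_ng$ for a scalar $a_n\in[-1,1]$. Birkhoff's theorem and the martingale law of large numbers, applied to $g(X_i)$, give $a_n\to0$ almost surely. So conditions (C.1)–(C.4) of [3] hold.

Let $P_m$ be the wavelet projection at level $m$, and let $\bar\xi_n$ be the mean of $\xi_1,\dots,\xi_n$. Given $\xi$, the estimator of [3] has mean $P_m\partial^\beta(f_0+\bar\xi_ng)$. Its IMSE is therefore at least $\mathbb E\bar\xi_n^2\,\|P_m\partial^\beta g\|_2^2$. By the arcsine formula, this exceeds a positive multiple of $1/\log n$ whenever $m\to\infty$.

**Remark 3.2.** The exact risk is also attained by a linear wavelet estimator, namely $P_m\widehat g_\lambda$. For wavelets of regularity greater than $s$, Jackson's inequality shows that the projection adds at most $C2^{-2m(s-b)}$ to the IMSE. This is negligible for $m$ large enough.

**Remark 3.3.** Theorem 3.1(i) gives upper bounds on the other Besov balls considered in [3]. Indeed, $\mathbf B_{s,p,q}\subset\mathbf B_{s',2,\infty}$ with $s'=s-d(1/p-1/2)$ when $p\le2$. The same holds with $s'=s$ when $p>2$ and the supports lie in a fixed compact set. The bounds require $s'>b$, and we do not claim that they are exact.

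## 4. Application to an unknown ergodic error

The optimal filter depends on $\rho$, which is rarely known. Define
$$\Lambda(t)=\begin{cases}t^{-t}(1-t)^{-(1-t)},&0\le t\le1/2,\\ 4^t,&1/2<t<1.\end{cases}$$

**Theorem 4.1.** *Let $q=2$ and $s>b$.*

*(i) There is an estimator $\widetilde g_n$, depending on $s$ and $L$ but not on $\rho$, such that for every $n$ and every $P$ satisfying (H.1),*
$$\big(\mathbb E\|\widetilde g_n-\partial^\beta f\|_2^2\big)^{1/2}\le C_0\,\Psi(n^{-1/2},0)^{1/2}+\big\{\Lambda(t)\,\Psi(0,\mathcal E_n(P))\big\}^{1/2}.$$
*Here $C_0$ depends only on $d,\beta,s,L$, and $C_0=1$ if $s\ge2b$.*

*(ii) Let $\rho_n\to0$ and $\rho_nn^{s/(2s+d)}\to\infty$. If the maximal IMSE of estimators $\widehat g_n$ over independent samples from $\mathbf B(L)$ is $o(R_n(\rho_n))$, then*
$$\liminf_{n\to\infty}\frac{\sup_{P\in\mathcal P_n(\rho_n)}\mathbb E\|\widehat g_n-\partial^\beta f\|_2^2}{R_n(\rho_n)}\ge\Lambda(t).$$

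In the regime of (ii), the estimator $\widetilde g_n$ attains this lower bound, by Corollary 3.1(b). The exact price is thus $\Lambda(t)$. It equals $1$ for the density itself and is always less than $4$. If $s\ge2b$, the same estimator also attains the exact independent constant whenever $\rho_n=o(n^{-s/(2s+d)})$.

The estimator projects a linear estimator onto the Sobolev ball, in the spirit of Ivanov's quasi-solutions [20]. The lower bound compares two classes, as in [21].

## 5. Concluding remarks

We have replaced the rate asserted in [3] by an exact asymptotic minimax risk on $\mathbf B_{s,2,q}$, $q\ge2$. Several questions remain open. Our method gives no exact constant when $p\ne2$ or $q<2$. Condition (H.2) constrains the ergodic error at the sample size only, and prescribing it at all times may lower the constant. Finally, we have not determined the price of adaptation when $\rho\asymp n^{-s/(2s+d)}$.

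## A. Proofs

We first establish three lemmas.

**Lemma A.1.** *The function $\Psi$ is finite, nondecreasing and continuous on $[0,\infty)^2$, and positive away from the origin. For $h>0$,*
$$\Psi(h^{s+d/2}\epsilon,h^s\rho)=h^{2(s-b)}\Psi(\epsilon,\rho).\tag{A.1}$$

*Proof.* The function $\xi\mapsto\int_{1\le|y|\le2}|e^{i\xi\cdot y}-1|^{2M}|y|^{-d}dy$ is continuous, positive for $\xi\ne0$, and has a positive limit at infinity. By Hölder's inequality,
$$\int_{|\omega|>R}\tau^2d\mu\le C\int_{1\le R|y|\le2}D_\tau(y)^2\frac{dy}{|y|^d}\le CR^{-2s}\mathcal N(\tau)^2 .$$
Use $H\le\tau$ on the dyadic shells outside the unit ball and $H\le\epsilon+r$ inside it. Since $s>b$, this gives $\Psi\le C(1+\epsilon^2+\rho^2)$.

The substitution $\tau\mapsto h^{s+d/2}\tau(h\,\cdot)$ preserves $\mathcal N$. Applying it to both $\tau$ and $r$ gives (A.1). Monotonicity and positivity are clear.

The function $H(x,\cdot)$ is concave and vanishes at $0$, so it is subadditive. By Minkowski's inequality, $\sqrt\Psi$ is subadditive in $(\epsilon,\rho)$. It tends to zero at the origin by (A.1), and is therefore continuous. □

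For a filter $\lambda$, put
$$\mathcal R(\lambda;\tau,r)=\int w^2\big[(1-\lambda)^2\tau^2+\lambda^2(\epsilon+r)^2\big]d\mu .$$

**Lemma A.2.** *If $\epsilon>0$, then $\min_\lambda\sup_{\tau,r}\mathcal R(\lambda;\tau,r)=\Psi(\epsilon,\rho)$, with $(\tau,r)$ as in (2.1).*

*Proof.* For fixed $(\tau,r)$, the minimum over $\lambda$ is the integral in (2.1). It is attained at $\lambda=\tau^2/(\tau^2+(\epsilon+r)^2)$. This filter lies in the set $\{\lambda:\epsilon^2\|w\lambda\|_\mu^2\le\Psi(\epsilon,\rho)\}$, which is convex and weakly compact in $L_2(w^2\mu)$.

On this set $\mathcal R$ is finite, convex and weakly lower semicontinuous in $\lambda$. It is concave in $(\tau^2,r^2)$, and this pair ranges over a convex set because $q\ge2$. Under exactly these conditions, Fan's theorem [22] allows the minimum and the supremum to be interchanged. □

**Lemma A.3.** *Let $\ell\ge2$, $c\ge1$, $\nu=1-1/\ell$ and $\nu_c=1-c/\ell\ge2\nu/3$. Let $(v_i)$ be the centered stationary Gaussian autoregression with coefficient $\nu$ and innovation variance $(c^2\nu/\nu_c-1)/\ell^2$. Put $y_i=v_i+\xi_i$, where $(\xi_i)$ is independent standard Gaussian white noise.*

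*(a) $\operatorname{Var}v_i\le c^2/\ell$.*

*(b) If $c>1$, the covariance matrix $\Gamma$ of $(v_1,\dots,v_n)$ satisfies $\mathbf 1^\top\Gamma^{-1}\mathbf 1\le(n+2\ell)/(c^2-1)$.*

*(c) The predictors $\widetilde v_i=\mathbb E[v_i\mid y_1,\dots,y_{i-1}]=\sum_{j<i}x_{ij}y_j$ satisfy $\sum_j|x_{ij}|\le1$ and*
$$\Big\|\sum_{i\le n}\widetilde v_i\Big\|_{\mathbb P}\le(c-1)\sqrt{n\nu/\nu_c}+\sqrt\ell .$$

*Proof.* Parts (a) and (b) follow from the identities
$$\operatorname{Var}v_i=\frac{c^2\nu/\nu_c-1}{2\ell-1},\qquad \mathbf 1^\top\Gamma^{-1}\mathbf 1=\frac{(2\ell-1)+(n-1)}{c^2\nu/\nu_c-1}.$$
Kalman's recursion reads $\widetilde v_{i+1}=\nu\{(1-K_i)\widetilde v_i+K_iy_i\}$ with $K_i\in[0,1]$. Hence $\sum_j|x_{ij}|\le1$.

The spectral density of $(y_i)$, multiplied by $2\pi$, equals $(\nu/\nu_c)|1-\nu_ce^{ix}|^2/|1-\nu e^{ix}|^2$. So its innovations $\iota_i$ have variance $\nu/\nu_c$. The predictor $v_i^\infty$ of $v_i$ from the infinite past satisfies
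$$v_i^\infty=(\nu-\nu_c)\sum_{j\ge1}\nu^{j-1}\iota_{i-j},\qquad v_{i+1}^\infty=\nu_cv_i^\infty+(\nu-\nu_c)y_i .$$
The first formula gives $\|\sum_{i\le n}v_i^\infty\|_{\mathbb P}\le(c-1)\sqrt{n\nu/\nu_c}$. The second shows that $v_i^\infty-\nu_c^{i-1}v_1^\infty$ is a function of $y_1,\dots,y_{i-1}$. Since $\widetilde v_i$ is the conditional expectation of $v_i^\infty$ given these variables,
$$\|v_i^\infty-\widetilde v_i\|_{\mathbb P}\le\nu_c^{i-1}\|v_1^\infty\|_{\mathbb P}\le\nu_c^{i-1}c/\sqrt\ell .$$
These bounds sum to at most $\sqrt\ell$. □

**Proof of Theorem 3.1(i).** Write
$$\varphi_n-f^\wedge=W_n+(\bar f_n-f)^\wedge.\tag{A.2}$$
At each frequency, $W_n$ is an average of $n$ martingale differences of variance at most $1$. Thus $\mathbb E|W_n|^2\le1/n$. Both terms in (A.2) are centered.

The function $r_P=(\mathbb E|(\bar f_n-f)^\wedge|^2)^{1/2}$ is even and continuous, and $\|r_P\|_\mu=\mathcal E_n(P)\le\rho$. The inequalities above, Minkowski's inequality and Plancherel's identity give, with $\epsilon=n^{-1/2}$,
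$$\mathbb E\|\widehat g_\lambda-\partial^\beta f\|_2^2\le\mathcal R(\lambda;|f^\wedge|,r_P).$$
The functions $|f^\wedge|$ and $r_P$ are increasing limits of admissible profiles. Lemma A.2 and monotone convergence complete the proof. □

**Proof of Theorem 3.1(ii).** Only the lower bound remains. Put
$$h=\max\big(n^{-1/(2s+d)},\rho_n^{1/s}\big)\to0,\qquad u=h^{s+d/2}.$$
Passing to a subsequence, we may assume that $(n^{-1/2}/u,\rho_n/h^s)\to(\epsilon_*,\rho_*)$, where $\max(\epsilon_*,\rho_*)=1$. By Lemma A.1, $\Psi(n^{-1/2},\rho_n)\sim h^{2(s-b)}\Psi(\epsilon_*,\rho_*)$.

Fix $\delta\in(0,1)$ and profiles $\tau,r$ such that $\mathcal N(\tau)<L$ and either $r=0$ or $\|r\|_\mu<\rho_*$. Such pairs approach the supremum in (2.1), so it suffices to prove
$$\liminf h^{-2(s-b)}R_n(\rho_n)\ge(1-\delta)^d\int w^2H(\tau,\epsilon_*+r)^2d\mu .\tag{A.3}$$
Throughout, $n$ is large, and $O(h^\infty)$ means $O(h^J)$ for every $J$. Error terms are uniform in the indices and in the parameter $\theta$.

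*Step 1: the processes.* Convolve $\mathbf 1_{[0,1]^d}$ with a smooth density supported in $[0,\delta]^d$, and dilate the result by a factor $T$ to obtain a density $f_0\in C_c^\infty$. Since $|f_0|_{s,q}=O(T^{-s-d/2})$, we can fix $T$ such that
$$2\delta_0:=L-|f_0|_{s,q}-\mathcal N(\tau)>0 .$$
We have $f_0\le T^{-d}$, with equality on $Q=(\delta T,T)^d$. Integrating a $T$-periodic function against $f_0$ gives its mean over a period.

Let the ball of radius $R_0$ contain the supports of $\tau$ and $r$, and let
$$\mathcal I=\{k\in(2\pi/T)\mathbb Z^d:0<|k|\le R_0/h\}.$$
This set has $O(h^{-d})$ elements. The functions $e_k(x)=\cos(k\cdot x)+\sin(k\cdot x)$, $k\in\mathcal I$, are centered and orthonormal in $L_2(f_0)$. For $\theta\in\mathbb R^{\mathcal I}$, write $G_\theta=\sum_k\theta_ke_k$. Define
$$\tau_k=u\tau(hk),\qquad r_k=ur(hk),\qquad \sigma_k=n^{-1/2}+r_k,\qquad c_k=\sqrt n\,\sigma_k,$$
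$$\ell=n/\log(1/h),\qquad \eta=h^{s/2}.$$
Then $\ell\to\infty$, $\ell/n\to0$ and $\max_kc_k/\ell\to0$.

Let the coordinates $(v_{ik})_i$ of $v_i\in\mathbb R^{\mathcal I}$ be independent autoregressions as in Lemma A.3, with $c=c_k$. By that lemma,
$$\operatorname{Var}v_{ik}\le Cu^2\log(1/h).\tag{A.4}$$
Let $\Pi$ be the Euclidean projection onto the closed symmetric convex set $\mathcal K=\{v:\|G_v\|_\infty\le\eta\}$. It is odd and $1$-Lipschitz.

For $\theta\in2\mathcal K$, let $P_\theta$ be the law under which, given $(v_i)$, the $X_i$ are independent with densities
$$f_0\,(1+G_{\theta+\Pi v_i}).$$
This process is a stationary factor of an independent sequence, so it is ergodic. Since $\mathbb E\Pi v_i=0$, its marginal density is exactly $f_\theta=f_0(1+G_\theta)$. Its conditional densities are
$$f^{\mathcal F_{i-1}}=f_\theta+f_0G_{U_i},\qquad U_i=\mathbb E[\Pi v_i\mid\mathcal F_{i-1}].\tag{A.5}$$

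*Step 2: two inequalities.* We first show that
$$\mathbb P\big(v_i\notin\tfrac12\mathcal K\text{ for some }i\le n\big)=O(h^\infty),\qquad \mathbb E|\Pi v_i-v_i|^2=O(h^\infty).\tag{A.6}$$
By Bernstein's inequality for trigonometric polynomials, $\|G_v\|_\infty$ is at most twice the maximum of $|G_v|$ over a grid of $O(h^{-d})$ points. At each such point $x$, the sequence $G_{v_i}(x)$ is a Gaussian autoregression with coefficient $\nu$ and variance $O(h^{2s}\log(1/h))$.

Cover $\{1,\dots,n\}$ by $O(\log(1/h))$ blocks of length at most $\ell$. On a block starting at $i_0$, the sequence $\nu^{i_0-i}G_{v_i}(x)$ is a Gaussian martingale, and $1\le\nu^{i_0-i}\le4$. By Lévy's inequality, its maximal modulus exceeds $\eta/4$ with probability at most $C\exp\{-h^{-s}/(C\log(1/h))\}$. A union bound gives the first assertion. The second follows from $|\Pi v-v|\le|v|\mathbf 1\{v\notin\mathcal K\}$ and the Cauchy–Schwarz inequality.

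Next we record the form of the van Trees inequality that we need. Let $\pi_0$ be a standard Gaussian density. Let $Z$ have density $\pi\propto\zeta^2\pi_0$, where $0\le\zeta\le1$ is Lipschitz. Given $Z=z$, let finitely many $X_i$ be independent with densities $f_0(1+G_{\vartheta_i(z)})$, where the $\vartheta_i$ are Lipschitz and take values in $3\mathcal K$ on $\{\zeta>0\}$. Then, for every statistic $S$ and all vectors $a,\alpha$,
$$\mathbb E(S-\alpha\cdot Z)^2\ge\frac{(\alpha\cdot a)^2}{\mathbb E(\partial_a\log\pi)^2+(1-3\eta)^{-1}\sum_i\mathbb E|\partial_a\vartheta_i|^2}.\tag{A.7}$$
Indeed, if $J$ is the joint density, integration by parts along $a$ gives $\mathbb E[(S-\alpha\cdot Z)\partial_a\log J]=\alpha\cdot a$. Given $Z$, the scores $G_{\partial_a\vartheta_i}(X_i)/(1+G_{\vartheta_i}(X_i))$ are independent and centered, with variances at most $|\partial_a\vartheta_i|^2/(1-3\eta)$. The Cauchy–Schwarz inequality gives (A.7).

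*Step 3: the ergodic error.* We claim that $\mathcal E_n(P_\theta)\le\rho_n$ for all $\theta\in2\mathcal K$. If $r=0$, the observations are independent and the claim is trivial. Otherwise, we show that the nonlinear filter in (A.5) is close to Kalman's.

Fix $\theta$ and $k$. Let $y_j$, $\widetilde v_i$ and $x_{ij}$ be those of Lemma A.3 for the sequence $(v_{jk})_j$, and put $\varsigma_i=\|\widetilde v_i-v_{ik}\|_{\mathbb P}$. Write
$$Y_j:=e_k(X_j)-\theta_k=v_{jk}+\xi_j'+(\Pi v_j-v_j)_k .$$
Given $(v_i)$, the $\xi'_j$ are independent and centered, with variances at most $1+3\eta$. By (A.6), for $V=0$ or $V=v_{ik}$ and any real coefficients $x_j$,
$$\Big\|\sum_jx_jY_j-V\Big\|_{\mathbb P}\le\sqrt{1+3\eta}\,\Big\|\sum_jx_jy_j-V\Big\|_{\mathbb P}+O(h^\infty)\sum_j|x_j| .\tag{A.8}$$
In particular, the $\mathcal F_{i-1}$-measurable variable $S_i=\sum_{j<i}x_{ij}Y_j$ satisfies
$$\mathbb E(S_i-v_{ik})^2\le(1+3\eta)\varsigma_i^2+O(h^\infty).$$

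Now let $Z$ be a standard Gaussian vector generating $v_1,\dots,v_i$ linearly, with a separate block for each frequency, and write $v_{jk}=\alpha_j\cdot Z$. With $B=\mathrm{Id}+\sum_{j<i}\alpha_j\alpha_j^\top$, Gaussian conditioning gives $\varsigma_i^2=\alpha_i^\top B^{-1}\alpha_i$. Apply (A.7) to $X_1,\dots,X_{i-1}$ with
$$\zeta=1,\qquad \alpha=\alpha_i,\qquad a=B^{-1}\alpha_i,\qquad \vartheta_j=\theta+\Pi v_j .$$
The direction $a$ moves only the $k$-th coordinate of $v_j$, so $|\partial_a\vartheta_j|\le|\alpha_j\cdot a|$. The denominator is thus at most $a^\top Ba/(1-3\eta)=\varsigma_i^2/(1-3\eta)$. Hence $\widehat v_i=\mathbb E[v_{ik}\mid\mathcal F_{i-1}]$ satisfies
$$\mathbb E(\widehat v_i-v_{ik})^2\ge(1-3\eta)\varsigma_i^2 ,$$
which also holds trivially if $\varsigma_i=0$. By Pythagoras' theorem and (A.4),
$$\mathbb E(S_i-\widehat v_i)^2\le6\eta\varsigma_i^2+O(h^\infty)=o(u^2).$$

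By (A.6), $\|U_{ik}-\widehat v_i\|_{\mathbb P}=O(h^\infty)$. Apply (A.8) with $V=0$ and then Lemma A.3(c). Since $(c_k-1)/\sqrt n=r_k$ and $\sqrt\ell/n=o(u)$, we obtain
$$\Big\|\frac1n\sum_{i\le n}U_{ik}\Big\|_{\mathbb P}\le(1+o(1))\Big\|\frac1n\sum_{i\le n}\widetilde v_i\Big\|_{\mathbb P}+o(u)\le r_k+o(u).$$
Finally, $\|f_0G_v\|_2^2\le T^{-d}|v|^2$ for every $v$. So (A.5) and convergence of Riemann sums give
$$\mathcal E_n(P_\theta)^2\le T^{-d}\sum_k(r_k+o(u))^2=h^{2s}\big(\|r\|_\mu^2+o(1)\big)\le\rho_n^2 .$$

*Step 4: the prior.* Let the $\theta_k$ be independent $N(0,\tau_k^2)$ variables, independent of $(v_i)$. As in Step 2, $\mathbb P(\theta\in\mathcal K)\to1$. We show that
$$|f_0G_\theta|_{s,q}\le\mathcal N(\tau)+o_{\mathbb P}(1).\tag{A.9}$$
Put $d_\theta(y)=h^{-s}\|\Delta_{hy}^M(f_0G_\theta)\|_2$, so that $|f_0G_\theta|_{s,q}=c_0\||y|^{-s}d_\theta\|_{L_q(dy/|y|^d)}$. By Leibniz' rule, the derivatives of $f_0G_\theta$ of order $j\le M$ have $L_2$-norm at most $Ch^{-j}|\theta|$. Hence, for every $\theta$,
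$$d_\theta(y)\le Ch^{-s}|\theta|\min(1,|y|^M),\qquad |d_\theta(y)-d_\theta(y')|\le Ch^{-s}|\theta|\,|y-y'| .\tag{A.10}$$
Under the prior, $h^{-s}|\theta|=O_{\mathbb P}(1)$. For fixed $y$, the function $\Delta_{hy}^M(f_0G_\theta)$ differs from $f_0\Delta_{hy}^MG_\theta$ by $O(h|\theta|)$ in $L_2$. Chebyshev's inequality then gives
$$d_\theta(y)^2\le h^{-2s}T^{-d}\sum_k|e^{ihk\cdot y}-1|^{2M}\theta_k^2+o_{\mathbb P}(1)=D_\tau(y)^2+o_{\mathbb P}(1).$$
The second bound in (A.10) makes this uniform on compact sets, and the first controls small and large $|y|$. This proves (A.9).

Let $Z$ now be a standard Gaussian vector generating $(\theta,v_1,\dots,v_n)$ linearly, with degenerate coordinates omitted. Let $\mathcal G$ be the set of its values for which
$$\theta\in\mathcal K,\qquad v_1,\dots,v_n\in\tfrac12\mathcal K,\qquad |f_0G_\theta|_{s,q}\le\mathcal N(\tau)+\delta_0 .$$
We have shown that $\pi_0(\mathcal G)\to1$. Put $\zeta(z)=(1-\operatorname{dist}(z,\mathcal G))_+$ and $\pi\propto\zeta^2\pi_0$.

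By (A.4) and the independence of the frequencies, a unit displacement of $z$ moves $\theta$ and each $v_i$ by at most $Cu\sqrt{\log(1/h)}$ in Euclidean norm. It therefore changes $\|G_\theta\|_\infty$ and $\|G_{v_i}\|_\infty$ by $O(h^s\sqrt{\log(1/h)})=o(\eta)$. By (A.10), it changes $|f_0G_\theta|_{s,q}$ by $o(1)$.

Consequently, on $\{\zeta>0\}$ we have $\theta\in2\mathcal K$, $f_\theta\in\mathbf B(L)$ and $\Pi v_i=v_i$ for $i\le n$. In particular, $P_\theta\in\mathcal P_n(\rho_n)$ there. Since $\pi\le\pi_0\mathbf 1\{\zeta>0\}/\pi_0(\mathcal G)$, the Bayes risk under $\pi$ is at most $(1+o(1))R_n(\rho_n)$. Moreover, $|\partial_a\zeta|\le|a|\mathbf 1_{\mathcal G^c}$ almost everywhere, so
$$\mathbb E_\pi(\partial_a\log\pi)^2\le\frac{\big(1+2\pi_0(\mathcal G^c)^{1/2}\big)^2}{\pi_0(\mathcal G)}|a|^2=(1+o(1))|a|^2 .$$

*Step 5: the Bayes risk.* Fix $x\in Q$. Up to an additive constant, $T^d\partial^\beta f_\theta(x)$ equals $\sum_k\theta_k\partial^\beta e_k(x)$, which we write as $\alpha\cdot Z$. Put
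$$H_k=H(\tau_k,\sigma_k),\qquad A_k=H_k^2\,\partial^\beta e_k(x).$$
Let $a$ be the direction that moves $\theta_k$ by $A_k$ and every $v_{ik}$, $i\le n$, by $-(1-c_k^{-2})A_k$. Summing over the $k$ with $\tau_k>0$, Lemma A.3(b) gives
$$|a|^2\le\sum_kA_k^2\big\{\tau_k^{-2}+(n+2\ell)(c_k^{-2}-c_k^{-4})\big\}.$$
On $\{\zeta>0\}$ we have $\vartheta_i=\theta+v_i$, so $|\partial_a\vartheta_i|^2=\sum_kA_k^2c_k^{-4}$. Since $n/c_k^2=\sigma_k^{-2}$ and $\ell=o(n)$, the denominator in (A.7) is at most
$$(1+o(1))\sum_kA_k^2(\tau_k^{-2}+\sigma_k^{-2})=(1+o(1))\sum_kH_k^2(\partial^\beta e_k(x))^2 .$$
The last sum equals $\alpha\cdot a$. It also equals $\sum_kw(k)^2H_k^2$, because $(\partial^\beta e_k)^2+(\partial^\beta e_{-k})^2=2w(k)^2$ and $H_k=H_{-k}$.

By (A.7), every estimator has Bayes squared error at $x$ at least $(1-o(1))T^{-2d}\sum_kw(k)^2H_k^2$, uniformly in $x\in Q$. Integrating over $Q$ gives
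$$R_n(\rho_n)\ge(1-o(1))(1-\delta)^dT^{-d}\sum_kw(k)^2H_k^2 .$$
After division by $h^{2(s-b)}$, the right side is a Riemann sum converging to the right side of (A.3). □

**Proof of Theorem 3.2.** Let $\epsilon>0$, and let $\lambda$ be optimal in Lemma A.2. The supremum of its bias term is $L^2A^2$, where $A=\operatorname{ess\,sup}w(1-\lambda)|\omega|^{-s}$. Here $0<A<\infty$, because $\|w\lambda\|_\mu$ and the risk are finite. Writing $A=h^{s-b}$, we have $\lambda\ge\lambda_h$, and $\lambda_h$ has the same maximal bias. So $\lambda_h$ is also optimal.

Since $w\lambda_h=h^{-b}F(h\,\cdot)$, a change of variables gives
$$\Psi(\epsilon,\rho)=\min_h\Big\{L^2h^{2(s-b)}+h^{-2b}\sup_{\|r\|_\mu\le\rho}\int F^2(\epsilon'+r)^2d\mu\Big\},\qquad\epsilon'=\epsilon h^{-d/2}.$$
For $z>F_*$, put $r_z=\epsilon'F^2/(z^2-F^2)$. Completing the square yields
$$\int F^2(\epsilon'+r)^2d\mu=z^2\|r\|_\mu^2+\epsilon'^2I(z)-\int(z^2-F^2)(r-r_z)^2d\mu .$$
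The supremum is therefore at most $\inf_z\{z^2\rho^2+\epsilon'^2I(z)\}$. We check that equality holds.

If $\rho=0$, let $z\to\infty$. If $\|r_z\|_\mu=\rho$ for some $z$, take $r=r_z$. In the remaining case, $\|r_z\|_\mu<\rho$ for all $z>F_*$. Add to $r_z$ a profile supported in $\{F^2>F_*^2-\delta\}$, scaled so that the sum $r$ has norm $\rho$. The last integral is then at most $(z^2-F_*^2+\delta)\rho^2$, which tends to zero as $z\downarrow F_*$ and $\delta\downarrow0$. This proves (3.1).

Letting $\epsilon\downarrow0$ gives $\Psi(0,\rho)=\inf_h\{L^2h^{2(s-b)}+F_*^2\rho^2h^{-2b}\}$. Since $F_*=(1-t)c_\beta(tc_\beta)^{t/(1-t)}$, minimizing over $h$ gives (3.2). □

**Proof of Corollary 3.1.** Parts (a) and (b) follow from Theorem 3.1 and Lemma A.1. The proof of (A.3) with $r=0$ uses only independent samples, so their minimax risk is equivalent to $\Psi(n^{-1/2},0)$. It remains to show that $\Psi(1,\kappa)>\Psi(1,0)$ for $\kappa>0$.

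Let $\lambda$ be optimal for $(1,\kappa)$. Then $\|w\lambda\|_\mu>0$, since otherwise its maximal bias would be infinite by scaling. Hence some admissible $r$ strictly increases the noise term of $\mathcal R$, and
$$\Psi(1,\kappa)>\sup_\tau\mathcal R(\lambda;\tau,0)\ge\Psi(1,0).\qquad\square$$

**Proof of Theorem 4.1.** *(i)* If $t\le1/2$, let $w_0=w$, and let $\lambda$ be the optimal filter for $(n^{-1/2},0)$. If $t>1/2$, let $w_0=|\omega|^{s/2}$ and $\lambda=\mathbf 1\{|\omega|\le n^{1/(2s+d)}\}$. Let $z$ be the projection of $\lambda\varphi_n$, in $L_2(w_0^2\mu)$, onto the closed convex set $\{z:\||\omega|^sz\|_\mu\le L\}$. Define $\widetilde g_n$ as the real part of the function with Fourier transform $(-i\omega)^\beta z$. Its IMSE is at most $\mathbb E\|w(z-f^\wedge)\|_\mu^2$.

Put $\rho=\mathcal E_n(P)$. By (A.2), $\lambda\varphi_n-f^\wedge=e+U$, where
$$e=\lambda W_n-(1-\lambda)f^\wedge,\qquad U=\lambda(\bar f_n-f)^\wedge .$$
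We have $\mathbb EU=0$, $\mathbb E\|U\|_\mu^2\le\rho^2$ and $\mathbb E\|w_0e\|_\mu^2\le\psi^2$. Here $\psi^2=\Psi(n^{-1/2},0)$ if $t\le1/2$, and $\psi^2=Cn^{-s/(2s+d)}$ otherwise.

Let $x^2=\mathbb E\|w_0(z-f^\wedge)\|_\mu^2$. The variational inequality for the projection gives
$$x^2\le\mathbb E\operatorname{Re}\int w_0^2(e+U)\overline{(z-f^\wedge)}\,d\mu .$$
As $U$ is centered, $f^\wedge$ may be replaced by $\mathbb Ez$ in the term containing $U$. Thus
$$x^2\le\psi x+\rho\big(\mathbb E\|w_0^2(z-\mathbb Ez)\|_\mu^2\big)^{1/2}.\tag{A.11}$$
With $a=\||\omega|^s\mathbb Ez\|_\mu/L\in[0,1]$, the bias–variance decomposition gives
$$\mathbb E\||\omega|^s(z-\mathbb Ez)\|_\mu^2\le L^2(1-a^2),\qquad \mathbb E\||\omega|^s(z-f^\wedge)\|_\mu^2\le2L^2(1+a).\tag{A.12}$$

Suppose that $t\le1/2$, and put $\gamma=t/(1-t)\le1$. Then $w^2\le c_\beta^{1+\gamma}w^{1-\gamma}|\omega|^{s\gamma}$. By Hölder's inequality and (A.12), inequality (A.11) becomes
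$$x^2\le\psi x+Kx^{1-\gamma},\qquad K=\rho\,c_\beta^{1+\gamma}L^\gamma .$$
Hence $x\le\psi+K^{1/(1+\gamma)}=\psi+c_\beta L^t\rho^{1-t}$. By (3.2), this is the assertion with $C_0=1$.

Suppose that $t>1/2$. Now (A.11) and (A.12) give $x\le\psi+(\rho L)^{1/2}(1-a^2)^{1/4}$. Since $w\le c_\beta w_0^{2-2t}|\omega|^{s(2t-1)}$, Hölder's inequality bounds the root IMSE by
$$c_\beta x^{2-2t}\{2L^2(1+a)\}^{t-1/2}\le C\psi^{2-2t}+c_\beta L^t\rho^{1-t}\big\{2^{2t-1}(1-a)^{1-t}(1+a)^t\big\}^{1/2}.$$
The last expression in braces is at most $4^tt^t(1-t)^{1-t}$. Also $\psi^{2-2t}\le C\Psi(n^{-1/2},0)^{1/2}$ by (A.1). The assertion follows from (3.2).

*(ii)* Fix $\delta\in(0,1/2)$ and a density $f_0$ with compactly supported Fourier transform and $|f_0|_{s,2}\le\delta L$. Let $\xi$ be a two-valued random variable with $|\mathbb E\xi|\le1$, to be chosen below. Put $g=A_nf_0\cos(k_n\cdot x)$, where $k_n/|k_n|$ maximizes $w$ on the unit sphere. Choose $A_n$ and $|k_n|$ so that
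$$\|g\|_2^2=\rho_n^2/\operatorname{Var}\xi,\qquad |k_n|^s\|g\|_2=(1-2\delta)L .$$
Then $A_n\to0$ and $|k_n|\to\infty$, and $g^\wedge$ is supported within a bounded distance of $\pm k_n$. For large $n$, the functions $f_0+\xi g$ are therefore densities, and $f_0+jg\in\mathbf B(L)$ for $|j|\le1$. Moreover,
$$\|\partial^\beta g\|_2^2\sim c_\beta^2\{(1-2\delta)L\}^{2t}(\rho_n^2/\operatorname{Var}\xi)^{1-t}.$$

Let $(\xi_i)$ be the stationary ergodic Markov chain that is redrawn from the law of $\xi$ with probability $n^{-2}$ at each step, and otherwise stays put. Given the chain, draw the $X_i$ independently from $f_0+\xi_ig$. The marginal density is $f_0+(\mathbb E\xi)g$. Jensen's inequality gives $\mathcal E_n^2\le\|g\|_2^2\operatorname{Var}\xi=\rho_n^2$, so this law belongs to $\mathcal P_n(\rho_n)$.

With probability at least $1-1/n$, no redrawing occurs before time $n$. Given this event and $\xi_1$, the sample is independent with density $f_0+\xi_1g$. If $|\xi_1|=1$, the hypothesis places $\widehat g_n$ within $o(\|\partial^\beta g\|_2)$ of $\partial^\beta(f_0+\xi_1g)$ in root mean square. Its IMSE is thus at least
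$$(1-o(1))\,\mathbb E\big[(\xi-\mathbb E\xi)^2\mathbf 1\{|\xi|=1\}\big]\,\|\partial^\beta g\|_2^2 .\tag{A.13}$$

For $t\le1/2$, let $\xi=\pm1$ with equal probabilities. The expectation in (A.13) and $\operatorname{Var}\xi$ both equal $1$.

For $t>1/2$, let $\xi=-1$ with probability $t$, and $\xi=(1+t)/(1-t)$ otherwise. Then $\mathbb E\xi=1$, $\operatorname{Var}\xi=4t/(1-t)$, and the expectation in (A.13) equals $4t$.

In both cases (A.13) is equivalent to $(1-2\delta)^{2t}\Lambda(t)\Psi(0,\rho_n)$, by (3.2). Corollary 3.1(b) and $\delta\downarrow0$ complete the proof. □
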